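# The Brier game is the hardest square-loss game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Brier game with $d+1$ observations is the hardest square-loss game of its diameter in $\mathbb R^d$: every concave monotone loss bound that can be guaranteed in it can be guaranteed in all the others. Jung's theorem is a one-step special case. We then find all achievable bounds of the form $L_N\le cL_N^k+a\ln K+bN$ with $c\ge1$, and an algorithm attaining them. This gives the separation curve, which does not depend on the dimension. It also gives the minimax regret to within $O(\ln N)$; here the dimension matters once the number of experts exceeds about $1.897^N$.

## 1 Introduction

The theory of prediction with expert advice (see [3]) is most complete for mixable loss functions. For these, the aggregating algorithm [16] keeps the learner's loss within a constant of the loss of the best of $K$ experts, and the constant is optimal [9, 17].

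The square loss was shown to be mixable for binary observations in [16] and for observations in an interval in [9]. A bound for observations in a Euclidean ball was given in [11]. Vovk and Zhdanov [18] settled the Brier game, whose observations are the vertices of a regular simplex with edge $\sqrt2$. There the optimal constant is $\ln K$, however many vertices there are. Later work expressed such constants through the curvature of the Bayes risk [6, 14].

In [18], regression and classification are presented as two separate extensions of the binary game. Both, however, use the squared Euclidean distance and differ only in the set of observations. So one can ask which set of a given diameter is the hardest to predict, and how hard it is. The mixability constant does not decide this, since it is the same for a segment and for a simplex. This paper answers both parts of the question.

**Which set is hardest.** It is the regular simplex, exactly, for every horizon, every number of experts, and every concave monotone form of loss bound (Theorem 1).

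**How hard it is.** We solve the Brier game at all learning rates, including those at which it is not mixable (Theorem 2). We deduce its minimax regret to within $O(\ln N)$, and the thresholds at which each additional observation starts to matter (Theorem 3).

The closest precursors of Theorem 1 are Jung's theorem [10], by which the regular simplex has the largest circumradius for its diameter, and its variance form due to Lim and McCann [13]. When the learner competes only with constant predictions, the minimax regret is known exactly and is governed by the circumradius [12, 2]. That route is closed for arbitrary experts: a segment with the same circumradius as the Brier triangle has optimal constant $\frac43\ln K$ rather than $\ln K$.

## 2 Prediction algorithm and loss bounds

We fix the diameter at $\sqrt2$; other values reduce to this one by scaling. Reality may change the set of observations at every step.

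**Protocol 1** (square-loss game in $\mathbb R^d$). Start with $L_0=L_0^k=0$. For $N=1,2,\dots$:

1. Reality chooses a non-empty compact set $\Omega_N\subseteq\mathbb R^d$ of diameter at most $\sqrt2$.
2. Expert $k$ chooses $\gamma_N^k\in\mathbb R^d$, for $k=1,\dots,K$.
3. Learner chooses $\gamma_N\in\operatorname{conv}\Omega_N$.
4. Reality chooses $\omega_N\in\Omega_N$.
5. Set $L_N:=L_{N-1}+\|\omega_N-\gamma_N\|^2$, $\ \ell_N^k:=\|\omega_N-\gamma_N^k\|^2$, and $L_N^k:=L_{N-1}^k+\ell_N^k$.

All moves are public. The restriction on Learner is harmless, because projecting a prediction onto $\operatorname{conv}\Omega_N$ never increases its loss. We write $\ell_N:=(\ell_N^1,\dots,\ell_N^K)$.

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\mathcal P_n$ be its convex hull. In the *Brier game with $n$ observations*, $\Omega_N=\{e_1,\dots,e_n\}$ and all predictions lie in $\mathcal P_n$. This is a special case of Protocol 1 with $d=n-1$.

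**Theorem 1.** *Let $f_N:[0,\infty)^{NK}\to\mathbb R$, $N=1,2,\dots$, be concave functions that are non-decreasing in each argument. Learner can guarantee*
$$L_N\le f_N(\ell_1,\dots,\ell_N),\qquad N=1,2,\dots,\tag{1}$$
*in the square-loss game in $\mathbb R^d$ if and only if he can guarantee it in the Brier game with $d+1$ observations.*

The form (1) covers regret bounds, bounds with prior weights, bounds involving $\sqrt{L_N^k}$, and bounds for tracking the best expert. It also covers a fixed horizon, since we can take $f_N:=2N$ at all other steps.

Let $R_n(N,K)$ be the minimax value of $L_N-\min_kL_N^k$ in the Brier game with $n$ observations and known horizon $N$.

**Corollary 1.** *For $K\ge2$, the minimax regret in Protocol 1 is $R_{d+1}(N,K)=R_{\min(d+1,K)}(N,K)$.*

We now turn to the Brier game itself. Let $u_m$ be the uniform vector in $\mathcal P_m$, and put $q_{m,t}:=(1-t)u_m+te_1$ for $t\in[0,1]$. With $H$ denoting entropy in nats, define
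$$V_m(t):=\|q_{m,t}-u_m\|^2=\Bigl(1-\frac1m\Bigr)t^2,$$
$$I_m(t):=\ln m-H(q_{m,t})=\Bigl(1-\frac1m\Bigr)\int_0^t\lambda_m(s)\,ds,\qquad \lambda_m(s):=\ln\frac{1+(m-1)s}{1-s}.\tag{2}$$
Finally, set
$$b_n(c,a):=\max_{1\le m\le n,\ 0\le t\le1}\Bigl\{\Bigl(1-\frac1m\Bigr)(1-c+ct^2)-aI_m(t)\Bigr\}.\tag{3}$$
The term with $m=1$ is zero, so $b_n\ge0$.

The following is the aggregating algorithm with the substitution function found in [18]. For $c=a=1$ it is the algorithm of that paper.

**Algorithm 1** (parameters $c\ge1$ and $a>0$; learning rate $\eta:=c/a$). At step $N$:

1. Let $w^k\propto e^{-\eta L_{N-1}^k}$, with $\sum_kw^k=1$.
2. Compute $G_N(i):=-a\ln\sum_kw^ke^{-\eta\|e_i-\gamma_N^k\|^2}$ for $i=1,\dots,n$.
3. Find $s$ with $\sum_i(s-G_N(i))^+=2$, where $x^+:=\max(x,0)$.
4. Predict the vector with coordinates $(s-G_N(i))^+/2$.

**Theorem 2.** *Let $n\ge2$, $c\ge1$, $a>0$, and $b:=b_n(c,a)$. In the Brier game with $n$ observations, Algorithm 1 guarantees*
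$$L_N\le c\min_kL_N^k+a\ln K+bN\tag{4}$$
*for all $K$ and $N$. For every smaller $b$ there are $K$ and $N$ for which no strategy guarantees (4).*

The boundary of the set of pairs $(c,a)$ achievable with $b=0$ is the *separation curve* of [17]. Put $c(\eta):=1$ for $\eta\le1$. For $\eta>1$, let $t\in(0,1)$ solve $t=\tanh(\eta t)$ and put
$$c(\eta):=\Bigl(1+t^2+\frac{\ln(1-t^2)}{\eta}\Bigr)^{-1}.$$

**Corollary 2.** *Let $d\ge1$, $c\ge1$, and $\eta>0$. Both in Protocol 1 and in the Brier game with $d+1$ observations, Learner can guarantee $L_N\le c\min_kL_N^k+(c/\eta)\ln K$ for all $K$ and $N$ if and only if $c\ge c(\eta)$.*

For the binary game this is an elementary calculation. The content of the corollary is that no dimension is worse. The minimax regret behaves differently. Define
$$\psi_n(r):=\inf_{a>0}\bigl(ar+b_n(1,a)\bigr),\qquad r\ge0.$$

**Theorem 3.** *(a) For all $n\ge2$ and $N,K\ge1$,*
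$$N\psi_n\Bigl(\frac{\ln K}N\Bigr)-4\ln(N+1)-10\ \le\ R_n(N,K)\ \le\ N\psi_n\Bigl(\frac{\ln K}N\Bigr).$$

*(b) There are numbers $r_2<r_3<\cdots$, with $\ln m-2m^2e^{1-2m}<r_m<\ln m$, such that for all $n>m\ge2$,*
$$\psi_n(r)=\psi_m(r)\ \text{ if } r\le r_m,\qquad \psi_n(r)>\psi_m(r)\ \text{ if } r>r_m.$$

Theorem 1 is proved in Section 4, Theorems 2 and 3(a) in Sections 5 and 6, and Theorem 3(b) in Appendix A.

## 3 Examples

The graph of $\psi_n$ follows the curve $t\mapsto(I_2(t),V_2(t))$ up to $r_2$. It then crosses to the curve $(I_3,V_3)$ along a common tangent of slope $1/\eta_2$, follows that curve up to $r_3$, and so on. Here $\eta_m\in(m,m+\frac12)$ is the learning rate at which the worst case switches from $m$ observations to $m+1$.

The table gives rounded solutions of the equations in Appendix A. They are not used in the proofs.

| $m$ | $\eta_m$ | $r_m$ | $e^{r_m}$ |
|---|---|---|---|
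| 2 | 2.377 | 0.640 | 1.897 |
| 3 | 3.440 | 1.082 | 2.951 |
| 4 | 4.460 | 1.382 | 3.984 |

The experiments in [18] concern tennis ($n=2$) and football ($n=3$). The minimax regrets of these two games differ by $O(\ln N)$ as long as $\ln K\le r_2N$. For $K=2^N$ they are about $0.5N$ and $0.504N$. For $K\ge3^N$ they are $N/2$ and $2N/3$.

Concavity cannot be dropped from Theorem 1. Take $d=2$, $K=3$, and a single step. Let $f_1(\ell):=1/2$ if $\ell$ is coordinatewise at most one of $(0,2,2)$, $(2,0,1)$, $(2,1,0)$, and let $f_1(\ell):=2$ otherwise.

In the Brier game, the second and third cases cannot occur at different observations. So at most two observations have $f_1=1/2$, and Learner succeeds by predicting their midpoint. In Protocol 1, Reality can choose the vertices of a triangle with squared sides $2,2,1$, with one expert at each vertex. The smallest disc containing this triangle has squared radius $4/7>1/2$, so Learner fails.

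## 4 Proof of Theorem 1

A set of diameter $\sqrt2$ need not fit inside the simplex, so we cannot simply embed one game in the other. The idea is that all losses are linear functions of the squared distances between observations, and the regular simplex is the only non-degenerate extreme point of the set of distance matrices.

A *configuration* consists of points $y_1,\dots,y_m$ and $x_1,\dots,x_K$ in a Euclidean space, with all $\|y_i-y_j\|^2\le2$, together with a vector $p\in\mathcal P_m$. It is a *Brier configuration* if $y_i=e_i$ and $x_k\in\mathcal P_m$. Given $g:[0,\infty)^K\to\mathbb R$, its *value* is
$$\sum_ip_i\,g\bigl(\|y_i-x_1\|^2,\dots,\|y_i-x_K\|^2\bigr)-\sum_ip_i\|y_i-\bar y\|^2,\qquad \bar y:=\sum_ip_iy_i.$$

**Lemma 1.** *Let $g$ be concave and non-decreasing. For every configuration in $\mathbb R^d$ there is a Brier configuration with $m\le d+1$ whose value is no larger.*

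*Proof.* We use two operations, neither of which increases the value.

The first is Carathéodory's reduction. Suppose the $y_i$ are affinely dependent, and take $\alpha\ne0$ with $\sum_i\alpha_i=0$ and $\sum_i\alpha_iy_i=0$. Replacing $p$ by $p+s\alpha$ leaves $\bar y$ fixed, so the value is affine in $s$. Move $s$ to the better end of the compact interval on which $p+s\alpha\in\mathcal P_m$. Some probability vanishes there, and we delete the corresponding point. Repeating this, we may assume $m\le d+1$.

For the second operation, first project each $x_k$ onto the convex hull of the $y_i$. Since $g$ is non-decreasing, the value does not increase. Write $x_k=\sum_j\gamma_j^ky_j$ with $\gamma^k\in\mathcal P_m$, and put $D_{ij}:=\|y_i-y_j\|^2$. Then
$$\|y_i-x_k\|^2=\sum_j\gamma_j^kD_{ij}-\frac12\sum_{j,l}\gamma_j^k\gamma_l^kD_{jl},\qquad \sum_ip_i\|y_i-\bar y\|^2=\frac12\sum_{i,j}p_ip_jD_{ij}.$$
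So, with $p$ and the $\gamma^k$ fixed, the value is a concave function of $D$.

A symmetric matrix $D$ with zero diagonal is a matrix of squared Euclidean distances if and only if the Gram matrix
$$\bigl(\tfrac12(D_{im}+D_{jm}-D_{ij})\bigr)_{i,j<m}$$
is positive semidefinite. The points are affinely independent if and only if it is positive definite [15]. The squared-distance matrices with entries at most $2$ therefore form a compact convex set. Our $D$ is a finite convex combination of extreme points of this set, and by concavity one of them, $D^*$, has value no larger than that of $D$.

Suppose the Gram matrix of $D^*$ is positive definite. Then any off-diagonal entry below $2$ could be perturbed in both directions, contradicting extremality. So all these entries equal $2$, and up to isometry we have a Brier configuration.

Otherwise, the points realizing $D^*$ are affinely dependent. The first operation decreases $m$, and we repeat. The process terminates, since for $m=1$ the projection already gives a Brier configuration. ∎

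The "only if" part of Theorem 1 is immediate. For the "if" part, fix a strategy guaranteeing (1) in the Brier game with $d+1$ observations. We turn it into a concave potential, in the manner of Burkholder's method (cf. [7]).

For $h\in[0,\infty)^{NK}$, let $W_N(h)$ be the supremum of $\sum_j\alpha_jL_N^{(j)}$ over all finite families of $N$-step plays consistent with the strategy, and all probability vectors $(\alpha_j)$, such that
$$\sum_j\alpha_j\bigl(\ell_1^{(j)},\dots,\ell_N^{(j)}\bigr)\le h\quad\text{coordinatewise}.$$
Such families exist, because there are plays in which no expert suffers any loss. By construction, $W_N$ is non-negative, concave and non-decreasing, and $W_0=0$. Since $f_N$ is concave and non-decreasing, (1) gives $W_N\le f_N$.

Fix $h$ and put $g:=W_{N+1}(h,\cdot)$. We claim that every Brier configuration with $m\le d+1$ has value at least $W_N(h)$.

Take a family admissible for $W_N(h)$, and continue each play with the experts' predictions $x_1,\dots,x_K$. Let $\gamma^{(j)}$ be the strategy's reply in play $j$. Continuing every play with the observation $e_i$ shows that
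$$g\bigl((\|e_i-x_k\|^2)_k\bigr)\ge\sum_j\alpha_j\bigl(L_N^{(j)}+\|e_i-\gamma^{(j)}\|^2\bigr).$$
Average over $i$ with weights $p_i$, use $\sum_ip_i\|e_i-\gamma^{(j)}\|^2\ge\sum_ip_i\|e_i-p\|^2$, and take the supremum over families. This proves the claim. By Lemma 1, every configuration in $\mathbb R^d$ has value at least $W_N(h)$.

Now consider step $N+1$ of Protocol 1, with $h=(\ell_1,\dots,\ell_N)$. Put
$$v(y):=g\bigl((\|y-\gamma_{N+1}^k\|^2)_k\bigr)-W_N(h).$$
For any $y_1,\dots,y_m\in\Omega_{N+1}$, the minimax theorem (used as in [1]) gives
$$\min_{\gamma\in\operatorname{conv}\Omega_{N+1}}\max_i\bigl(\|y_i-\gamma\|^2-v(y_i)\bigr)=\max_{p\in\mathcal P_m}\sum_ip_i\bigl(\|y_i-\bar y\|^2-v(y_i)\bigr)\le0.$$
By compactness, a single $\gamma\in\operatorname{conv}\Omega_{N+1}$ satisfies $\|y-\gamma\|^2\le v(y)$ for all $y\in\Omega_{N+1}$. By choosing it, Learner maintains $L_N\le W_N(\ell_1,\dots,\ell_N)$, and hence (1). ∎

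*Proof of Corollary 1.* The function $\min_kL_N^k+A$ is concave and non-decreasing for every constant $A$, so the minimax regret in $\mathbb R^d$ is $R_{d+1}(N,K)$. Let $d\ge K$. The game in $\mathbb R^{K-1}$ is a special case of the game in $\mathbb R^d$, so its regret is no larger.

Conversely, at each step Learner can project $\Omega_N$ orthogonally onto a $(K-1)$-dimensional affine subspace containing the experts' predictions, and play there. By Pythagoras' theorem, projecting the observation changes all losses by the same amount. He then projects his prediction onto $\operatorname{conv}\Omega_N$. ∎

## 5 Proof of Theorems 2 and 3(a)

For a random vector, write $\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2$, and let $I(X;Y)$ denote mutual information. The upper bounds rest on the following inequality, which says that the worst case is always a symmetric channel with uniform input on some $m\le n$ observations. (For $X=Y$, the extremal role of uniform distributions is known from [8].)

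**Proposition 1.** *Let $Y$ take values in $\{e_1,\dots,e_n\}$, and let $X$ take finitely many values. For $c\ge1$ and $a>0$,*
$$\operatorname{Var}Y-c\,\mathbb E\operatorname{Var}(Y\mid X)-aI(X;Y)\le b_n(c,a).\tag{5}$$

Put $F_\eta(z):=H(z)+\eta\|z\|^2$. Up to sign and an additive constant, this is the free energy functional of the Curie–Weiss–Potts model. The last assertion of the next lemma is classical in that context [5].

**Lemma 2.** *Let $\eta>0$ and $h\in\mathbb R^m$, and let $z$ maximize $F_\eta(z)+\langle h,z\rangle$ over $\mathcal P_m$. Then all $z_i$ are positive and, for some $\tau=\tau(z)$,*
$$\ln z_i-2\eta z_i=h_i+\tau,\qquad i=1,\dots,m.\tag{6}$$
*If $h_j<\max_ih_i$, then $z_j\le1/(2\eta)$. If $h$ is constant, then $z$ is a permutation of some $q_{m,t}$.*

*Proof.* Entropy has infinite inward slope at the boundary, so $z$ is interior, and (6) is the Lagrange condition. The second derivative along $e_i-e_j$ is $4\eta-1/z_i-1/z_j$, which must be non-positive. So the smaller of any two coordinates is at most $1/(2\eta)$.

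If $h_j<h_i$, then $z_j\le z_i$, as otherwise swapping these coordinates would be an improvement. Finally, $\ln x-2\eta x$ is strictly increasing on $(0,1/(2\eta)]$. So for constant $h$, all coordinates other than one largest coordinate are equal. ∎

*Proof of Proposition 1.* Put $\eta:=c/a$ and $\theta:=1/a\le\eta$. Let $q:=\mathbb E(Y\mid X)$ and $p:=\mathbb Eq$. Then $I:=I(X;Y)=H(p)-\mathbb EH(q)$, and the left side of (5) equals $1-c+a\Phi$, where
$$\Phi:=\eta\,\mathbb E\|q\|^2-\theta\|p\|^2-I=\mathbb EF_\eta(q)-F_\theta(p).$$

We maximize $\Phi$ over all finitely supported distributions of $q$ in $\mathcal P_n$. The pair $(p,\mathbb EF_\eta(q))$ ranges over the convex hull of the graph of $F_\eta$, which is compact, so the maximum is attained.

Choose a maximizer for which the number $m$ of positive coordinates of $p$ is smallest, and discard the other coordinates. If $m=1$, then $\Phi=\eta-\theta$ and the left side of (5) is zero. Assume $m\ge2$, and put $h_i:=\ln p_i-2\theta p_i$. We show that $p$ is uniform.

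*Step 1: every value of $q$ maximizes $U(z):=F_\eta(z)+\langle h,z\rangle$ over $\mathcal P_m$.*

Mix the distribution of $q$ with a point mass of weight $\epsilon$ at $z$. The derivative of $\Phi$ at $\epsilon=0$ is $U(z)-\mathbb EU(q)$. This is non-positive for every $z$, which proves the claim. So Lemma 2 applies to each value of $q$.

*Step 2: if $p_i>p_j$, then*
$$h_i>h_j\qquad\text{and}\qquad\frac1{p_i}+\frac1{p_j}>4\theta.\tag{7}$$

Mix the distribution of $q$ with its image under the transposition of $i$ and $j$. This preserves $\mathbb EF_\eta(q)$ and moves $p$ in the direction $e_j-e_i$. Hence $\phi(\epsilon):=F_\theta(p+\epsilon(e_j-e_i))$ satisfies $\phi(\epsilon)\ge\phi(0)$ for small $\epsilon>0$.

In particular, $\phi'(0)=h_i-h_j\ge0$. Together with the strict convexity of $1/x$, this gives
$$2\theta\le\frac{\ln p_i-\ln p_j}{p_i-p_j}<\frac12\Bigl(\frac1{p_i}+\frac1{p_j}\Bigr).$$
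Thus $\phi''(0)=4\theta-1/p_i-1/p_j<0$, which in turn forces $\phi'(0)>0$.

Call an index $j$ *minor* if $p_j<\max_ip_i$.

*Step 3: there is at most one minor index.*

If $j$ is minor, then (7) and Lemma 2 give $q_j\le1/(2\eta)$. By (6), $q_j$ is then an increasing function of $\tau(q)$. So two minor indices $j\ne l$ would satisfy $\mathbb Eq_jq_l\ge p_jp_l$, by Chebyshev's association inequality.

Merge the observations $j$ and $l$ into one. This does not increase $I$, and it changes $\eta\,\mathbb E\|q\|^2-\theta\|p\|^2$ by $2\eta\,\mathbb Eq_jq_l-2\theta p_jp_l\ge0$. We obtain a maximizer with smaller $m$, a contradiction.

*Step 4: there is no minor index.*

Suppose $p_1=\dots=p_{m-1}>p_m$. Averaging the distribution of $q$ over permutations of the first $m-1$ coordinates changes neither $p$ nor $\Phi$. So we may assume it is invariant under these permutations.

Suppose first that $q_m$ is not constant. Reweight the distribution by the factor $1+\epsilon(q_m-p_m)$, for small $\epsilon$ of either sign. Then $\mathbb EF_\eta(q)$ is affine in $\epsilon$, and $p$ moves to
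$$p+\epsilon\operatorname{Var}(q_m)\,v,\qquad v:=\Bigl(-\frac1{m-1},\dots,-\frac1{m-1},1\Bigr).$$
The second derivative of $F_\theta$ at $p$ along $v$ is $A/(m-1)+B$, where $A:=2\theta-1/p_1$ and $B:=2\theta-1/p_m$. We have $B<A$ and, by (7), $A+B<0$. Hence $B<0$ and
$$A/(m-1)+B\le\max(A,0)+B<0.$$
So $\Phi$ is strictly convex in $\epsilon$ near $0$, contradicting maximality.

Therefore $q_m=p_m$ always. Then (6) with $i=m$ shows that $\tau(q)$ is the constant $\tau=-2(\eta-\theta)p_m$. Rewrite (6) as $\ln(q_i/p_i)=2\eta q_i-2\theta p_i+\tau$. Multiplying by $q_i$, summing over $i$, and taking expectations gives
$$I=2\bigl(\eta\,\mathbb E\|q\|^2-\theta\|p\|^2\bigr)+\tau=2(\Phi+I)+\tau.$$
Thus $\Phi=(\eta-\theta)p_m-I/2\le\eta-\theta$. But the value $\eta-\theta$ is attained with $m=1$, contradicting the choice of $m$.

*Step 5: conclusion.*

Now $p=u_m$ and $h$ is constant. By Step 1 and Lemma 2, $\Phi=F_\eta(q_{m,t})-F_\theta(u_m)$ for some $t$. Then $1-c+a\Phi$ is the expression in braces in (3). ∎

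Section 6 deduces the guarantee (4) from Proposition 1. Taking $c=1$ and optimizing over $a$ then gives the upper bound in Theorem 3(a).

The lower bounds use Shannon's random covering argument (see [4]). If $T$ observations are independent and uniform on $\{e_1,\dots,e_m\}$, every strategy for Learner has expected loss at least $T(1-1/m)$ on them. The best of many experts does better.

**Lemma 3.** *Let $2\le m\le n$, $t\in[0,1]$, and $K\ge(T+1)^2e^{TI_m(t)}$. There are $K$ fixed sequences of predictions such that, for these random observations,*
$$\mathbb E\min_kL_T^k\le T(1-1/m)(1-t^2)+3.$$

*Proof.* Assume $T\ge1$. Independently for each expert and step, draw $i$ uniformly from $\{1,\dots,m\}$, and let the expert predict $(1-t)u_m+te_i$. Call the step a hit if the observation is $e_i$. With $\rho:=t+(1-t)/m$, an expert with $S$ hits has loss
$$T(1-1/m)(1-t^2)+2t(T\rho-S).$$

Given the observations, the experts' hit counts are independent and binomial with parameters $T$ and $1/m$. Put $j:=\lfloor T\rho\rfloor$. We claim that
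$$\mathbb P(S\ge j)\ge e^{-TI_m(t)}/(T+1).$$
If $j<T/m$, the event contains a mode of $S$, so its probability is at least $1/(T+1)$. Otherwise, use the standard bound $\mathbb P(S=j)\ge e^{-T\operatorname{kl}(j/T,\,1/m)}/(T+1)$, where $\operatorname{kl}$ is binary relative entropy. The claim follows because $\operatorname{kl}(j/T,1/m)\le\operatorname{kl}(\rho,1/m)=I_m(t)$.

So, except with probability $e^{-T-1}$, some expert has $T\rho-S\le1$. The exceptional event contributes at most $2Te^{-T-1}<1$ to the expectation. The stated bound thus holds on average over the experts' sequences, and hence for some fixed choice of them. ∎

*Optimality in Theorem 2.* A negative $b$ is ruled out by long plays in which no expert suffers any loss. If $0\le b<b_n(c,a)$, the maximum in (3) is attained at some $m\ge2$ and some $t$. Apply Lemma 3 with $T=N$ and $K=\lceil(N+1)^2e^{NI_m(t)}\rceil$. For every strategy,
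$$\mathbb E\bigl(L_N-c\min_kL_N^k\bigr)-a\ln K\ge b_n(c,a)N-O(\ln N),$$
which exceeds $bN$ for large $N$. ∎

*Proof of Corollary 2.* By Theorems 1 and 2, the bound is achievable if and only if $b_n(c,c/\eta)=0$, where $n=d+1$. By (2) and (3), this means that
$$c\Bigl(1-t^2+\frac1\eta\int_0^t\lambda_m(s)\,ds\Bigr)\ge1\qquad\text{for all }2\le m\le n,\ t\in[0,1].$$
Since $\lambda_m$ increases with $m$, only $m=2$ matters. For $m=2$ the integral equals $2t\operatorname{artanh}t+\ln(1-t^2)$. The expression in parentheses is minimized at $t=0$ if $\eta\le1$, and at the positive root of $\operatorname{artanh}t=\eta t$ otherwise. Its minimum is $1/c(\eta)$. ∎

*Lower bound in Theorem 3(a).* Let $C$ be the union of the curves $\{(I_m(t),V_m(t)):0\le t\le1\}$ for $2\le m\le n$. By the minimax theorem,
$$\psi_n(r)=\max\{v:(x,v)\in\operatorname{conv}C,\ x\le r\}.\tag{8}$$
So $\psi_n$ is concave and non-decreasing. Since $\lambda_m(s)\ge2s$, we have $I_m\ge V_m$, and hence $0\le\psi_n(r)\le r$. It follows that $\psi_n$ is 1-Lipschitz.

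Define $r'$ by $Nr':=\ln K-4\ln(N+1)-2$. If $r'<0$, the claimed lower bound is negative and there is nothing to prove.

Otherwise, note that $C$ is compact and connected, as all the curves start at the origin. By the Fenchel–Eggleston theorem, every point in the convex hull of such a planar set is a convex combination of two of its points. So there are $(x_1,v_1),(x_2,v_2)\in C$ and weights $\alpha_1,\alpha_2\ge0$ with
$$\alpha_1+\alpha_2=1,\qquad\alpha_1x_1+\alpha_2x_2\le r',\qquad\alpha_1v_1+\alpha_2v_2=\psi_n(r').$$

Apply Lemma 3 to two consecutive blocks of lengths $T_i:=\lfloor\alpha_iN\rfloor$, using $K_i:=\lceil(T_i+1)^2e^{T_ix_i}\rceil$ sequences in block $i$. Take all concatenations as experts. There are at most $4(N+1)^4e^{Nr'}\le K$ of them, and we fill the pool with duplicates. On any remaining step, let all experts predict the observation correctly. The expected regret is then at least
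$$T_1v_1+T_2v_2-6\ \ge\ N\psi_n(r')-8\ \ge\ N\psi_n\Bigl(\frac{\ln K}N\Bigr)-4\ln(N+1)-10.\qquad∎$$

## 6 Derivation of the prediction algorithm

As usual for the aggregating algorithm, the values of $G_1,\dots,G_N$ at the actual observations telescope. Their sum is
$$-a\ln\Bigl(\frac1K\sum_ke^{-\eta L_N^k}\Bigr)\le c\min_kL_N^k+a\ln K.$$
So (4) follows from the next proposition, in which we drop the index $N$.

**Proposition 2.** *The prediction $\gamma$ of Algorithm 1 satisfies $\|e_i-\gamma\|^2\le G(i)+b_n(c,a)$ for all $i$.*

*Proof.* We have
$$\|e_i-\gamma\|^2-G(i)=1+\|\gamma\|^2-\max(s,G(i)).$$
As observed in [18], this is maximal at every $i$ with $\gamma_i>0$. Let $Y$ equal $e_i$ with probability $\gamma_i$. Averaging over $Y$, we get
$$\max_i\bigl(\|e_i-\gamma\|^2-G(i)\bigr)=\operatorname{Var}Y-\sum_i\gamma_iG(i).$$

Define a random expert $X$ by
$$\mathbb P(X=k\mid Y=e_i):=\pi_{ik}:=w^k\exp\bigl(G(i)/a-\eta\|e_i-\gamma^k\|^2\bigr).$$
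Then $G(i)=c\|e_i-\gamma^k\|^2+a\ln(\pi_{ik}/w^k)$ for all $i$ and $k$. Writing $P_X$ for the distribution of $X$ and $\operatorname{KL}$ for relative entropy, we obtain
$$\sum_i\gamma_iG(i)=c\,\mathbb E\|Y-\gamma^X\|^2+aI(X;Y)+a\operatorname{KL}(P_X\|w)\ \ge\ c\,\mathbb E\operatorname{Var}(Y\mid X)+aI(X;Y).$$
Now apply Proposition 1. ∎

Combining this with Lemma 1 gives an information-theoretic form of Jung's theorem. It sharpens both the bound $I(X;Y)$, which follows from Pinsker's inequality, and the bound $d/(d+1)$ of [13].

**Corollary 3.** *Let $X$ and $Y$ take finitely many values, and let the values of $Y$ form a set of diameter at most $\sqrt2$ in $\mathbb R^d$. Then*
$$\operatorname{Var}\mathbb E(Y\mid X)\le\psi_{d+1}\bigl(I(X;Y)\bigr),$$
*and $\psi_{d+1}$ is the smallest concave non-decreasing function with this property.*

*Proof.* Fix $a>0$. Put $w^k:=\mathbb P(X=k)$, $x_k:=\mathbb E(Y\mid X=k)$, and $g(\ell):=-a\ln\sum_kw^ke^{-\ell^k/a}$. The function $g$ is concave and non-decreasing.

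Proposition 2 holds for any positive weights summing to $1$, so every Brier configuration with $m\le d+1$ has value at least $-b_{d+1}(1,a)$. By Lemma 1, so does the configuration formed by the distribution of $Y$ and the points $x_k$.

Jensen's inequality gives $g(\ell)\le\sum_k\pi_k\bigl(\ell^k+a\ln(\pi_k/w^k)\bigr)$ for every probability vector $\pi$. Taking $\pi$ to be the conditional distribution of $X$ given $Y$ yields
$$\operatorname{Var}Y-\mathbb E\|Y-x_X\|^2\le aI(X;Y)+b_{d+1}(1,a).$$
The left side is $\operatorname{Var}\mathbb E(Y\mid X)$, and we take the infimum over $a$. Minimality follows from (8), since each point $(I_m(t),V_m(t))$ is attained by a symmetric channel. ∎

## 7 Conclusion

We have shown that concave monotone loss bounds for square-loss prediction in $\mathbb R^d$ need only be proved for the Brier game, and we have found the best linear bounds with $c\ge1$ for that game.

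Several questions remain open. We do not know whether (3) is also correct for $c<1$; Steps 3 and 4 in the proof of Proposition 1 use $c\ge1$. We have not determined the true size of the error term in Theorem 3(a). Finally, the strategy constructed for Theorem 1 is not claimed to be efficient, and an efficient reduction would be useful.

## Appendix A: The thresholds

This appendix proves Theorem 3(b). For $m\ge2$ and $\eta>0$, put
$$\Delta_m(\eta):=\max_t\bigl(\eta V_m(t)-I_m(t)\bigr)=\max_{\mathcal P_m}F_\eta-\ln m-\frac\eta m.\tag{9}$$
The second equality follows from Lemma 2. Note that $b_n(1,a)=a\max_{2\le m\le n}\Delta_m(1/a)$.

The derivative of $\eta V_m-I_m$ is $(1-1/m)(2\eta t-\lambda_m(t))$. The function
$$\lambda_m'(t)=\frac{m-1}{1+(m-1)t}+\frac1{1-t}$$
is convex, equals $m$ at $t=0$, and tends to infinity as $t\to1$. So for $2\eta>m$, the difference $2\eta t-\lambda_m(t)$ first increases from $0$ and then decreases to $-\infty$. Its only positive zero, $t_m(\eta)$, is the unique maximizer in (9). Consequently $\Delta_m'(\eta)=V_m(t_m(\eta))$ in this range.

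**Lemma 4.** *For each $m\ge2$ there is $\eta_m\in(m,m+\frac12)$ such that $\Delta_{m+1}\le\Delta_m$ on $(0,\eta_m]$ and $\Delta_{m+1}>\Delta_m$ on $(\eta_m,\infty)$.*

*Proof.* Let $\zeta:=m(m+1)\ln(1+1/m)$. The midpoint and trapezoid bounds for $\int_m^{m+1}dx/x$ give $m+\frac25<\zeta<m+\frac12$. It suffices to prove three claims.

*(i) $\Delta_{m+1}\le\Delta_m$ on $(0,\zeta-\frac13]$.*

Extend the integral formula in (2) to real $\mu\ge2$. For $t<1$,
$$\lambda_\mu'(t)-\mu=\frac t{1-t}-\frac{(\mu-1)^2t}{1+(\mu-1)t}\le\frac t{1-t}-\frac t2.$$
Integrating gives
$$\lambda_\mu(t)-\mu t\le\frac{t^2}4+\frac{t^3}3+\frac{t^4}4+\frac{t^5}5+\cdots\le\frac{t^2}{3(1-t)}.$$
Therefore
$$\frac{\partial I_\mu(t)}{\partial\mu}=\frac{\mu t-(1-t)\lambda_\mu(t)}{\mu^2}\ge\frac{(\mu-\frac13)t^2}{\mu^2}.$$
Integrating over $\mu\in[m,m+1]$ yields $I_{m+1}(t)-I_m(t)\ge(\zeta-\frac13)\bigl(V_{m+1}(t)-V_m(t)\bigr)$. This extends to $t=1$ by continuity, and (i) follows.

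*(ii) $\Delta_{m+1}(\zeta)\ge\Delta_m(\zeta)$.*

In (9), the maximum of $F_\zeta$ does not decrease when $m$ is replaced by $m+1$, while $\ln m+\zeta/m$ is unchanged.

*(iii) $\Delta_{m+1}-\Delta_m$ is strictly increasing on $[m,\infty)$.*

Let $\eta\ge m$ and $t_0:=1-1/(2m^2)$. Then
$$2\eta t_0\ge2m-\frac1m>\ln\bigl(2m^2(m+1)\bigr)>\lambda_{m+1}(t_0).$$
The middle inequality reads $3.5>\ln24$ at $m=2$, and the gap increases with $m$. Hence $t_{m+1}(\eta)>t_0$. Since $t_0^2>1-1/m^2$,
$$\Delta_{m+1}'(\eta)>\frac m{m+1}\Bigl(1-\frac1{m^2}\Bigr)=1-\frac1m\ge\Delta_m'(\eta).\qquad∎$$

Define $r_m:=I_m(t_m(\eta_m))$ and $a_m:=1/\eta_m$. Fix $r\ge0$ and $n>m$. The function
$$\Psi_n(a):=\max_{2\le j\le n,\ 0\le t\le1}\bigl(V_j(t)+a(r-I_j(t))\bigr)$$
is convex and continuous on $[0,\infty)$, and its infimum is $\psi_n(r)$.

By Lemma 4 and the fact that the $\eta_j$ increase, $\Psi_n=\Psi_m$ on $[a_m,\infty)$ and $\Psi_n>\Psi_m$ on $(0,a_m)$. The strict inequality also holds at $a=0$. Near $a_m$, the maximum defining $\Psi_m$ is attained at $j=m$, so $\Psi_m'(a_m)=r-r_m$.

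If $r\le r_m$, the infimum of $\Psi_m$ equals its infimum over $[a_m,\infty)$. Hence $\psi_n(r)=\psi_m(r)$.

If $r>r_m$, then $\Psi_n\ge\Psi_m(a_m)>\psi_m(r)$ on $[a_m,\infty)$. Also $\Psi_n>\psi_m(r)$ throughout the compact interval $[0,a_m]$. Hence $\psi_n(r)>\psi_m(r)$.

It remains to locate $r_m$. Put $t:=t_m(\eta_m)$. Since $t<1$, we have $r_m<I_m(1)=\ln m$. At $t_1:=1-1/(2m)$ we have
$$2\eta_mt_1>2m-1>\ln(2m^2)>\lambda_m(t_1),$$
so $t>t_1$. The equation $\lambda_m(t)=2\eta_mt$ now gives $1-t<\delta:=me^{1-2m}$. By (2),
$$\ln m-r_m<\int_{1-\delta}^1\ln\frac m{1-s}\,ds=\delta\Bigl(1+\ln\frac m\delta\Bigr)=2m^2e^{1-2m}.$$
For $m\ge2$ the last quantity is less than $1/m<\ln\frac m{m-1}$. So $r_m>\ln(m-1)$, and the sequence $(r_m)$ is increasing. ∎
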